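# Adaptive local additive estimation: the minimax exponent at almost every point of an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive and fully nonparametric estimators are optimal under different smoothness assumptions, and their pointwise theory relies on a regular design. We determine the pointwise minimax exponent for both models, and for the intermediate ones, under an arbitrary design distribution on the unit cube of fixed dimension. We consider any class of uniformly bounded functions defined by bounds on mixed differences of a fixed order along the coordinate axes, with some positive Hölder smoothness. With Gaussian errors, at almost every point of the design, the minimax mean squared error equals, up to a factor $n^{o(1)}$, the squared height of the tallest undetectable bump in the class on a single axis-parallel box. One estimator attains this risk for all such classes, knowing neither the class nor the design distribution. It is a local additive fit whose components and neighborhoods are determined by the observed covariates. In dimension three or more, the factor $n^{o(1)}$ cannot be replaced by a power of $\log n$ uniformly over designs.

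## 1 Introduction

An additive regression function can be estimated with one-dimensional precision (Stone 1985; Mammen, Linton and Nielsen 1999), while a general smooth function cannot (Stone 1982). Many functions lie between these extremes. Their interactions may be small, of low order, or smoother than the main effects. Studer, Seifert and Gasser (2005) address such functions by penalizing the nonadditive part. Park and Seifert (2008) fit an additive model with bandwidth $h$ inside a window of width $w$. They obtain a variance of order $(nw^{d-1}h)^{-1}$ and report the rate $n^{-8/(9+d)}$.

Localization plays two roles in their argument. It makes the regression function nearly additive, and it makes the design nearly uniform. The second role requires a smooth positive density. It is lost when the covariates are discrete, lie on a surface, or are nearly functions of one another.

This raises the question of how much can be gained from approximate additivity at a given point of a given design, and whether one estimator can always realize the gain. The answer has a simple form. For side lengths $\mathbf h=(h_1,\dots,h_d)$, let $\omega(r;\mathbf h)$ be the size of the mixed difference of $r$ at these scales, and let $P$ be the design distribution. Put
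$$
\psi_n(x,r)=\sup_{\mathbf h}\,\min\Big\{\omega(r;\mathbf h),\ \big(nP[x\pm\mathbf h]\big)^{-1/2}\Big\}. \tag{1}
$$
Up to a constant, a bump of this height on one box is as smooth as $r$ and cannot be detected. We show that these bumps are, up to $n^{o(1)}$, the only obstruction at $P$-almost every point. For bounded functions with some Hölder smoothness, this has three consequences.

1. Formula (1) gives the minimax exponent for the design at hand, for additive, interaction, anisotropic and mixed smoothness classes alike.
2. One estimator attains all these exponents, outside a null set that depends only on the design.
3. For the usual polynomial scales of smoothness, no design gives a worse exponent than the uniform one.

Adaptation to anisotropic smoothness and to structure is well understood in white noise (Neumann 2000; Kerkyacharian, Lepski and Picard 2001; Goldenshluger and Lepski 2009). There, smoothers in different directions commute. Pointwise results for irregular designs cover one covariate (Gaïffas 2005) or isotropic smoothness (Kpotufe and Garg 2013), where one neighborhood suffices. For distribution-free integrated risks see Györfi et al. (2002), and for additive regression under unknown dependent designs see Ferrere, Gamboa and Loubes (2026). Integrated bounds allow the points of poor performance to move with the regression function, so they do not bound the maximal risk at a point. Donoho (1994) expresses that risk through a modulus of continuity. Formula (1) in effect evaluates this modulus.

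The main difficulty is that fitting several overlapping components can amplify their approximation error. For a general space of dimension $m$, the available bound on the amplification is $\sqrt m$ (Krieg et al. 2024), which changes the rate. The closest earlier result we know is the localization theorem for electrical flows of Schild, Rao and Srivastava (2018). In regression terms it covers sums of two step functions. We need any fixed number of piecewise polynomial components, together with a variance bound in terms of the local design mass.

Section 2 contains the main results, their consequences for additive and general regression functions, and the analysis of the estimator. Two proofs are deferred to the Appendix. The results concern rates, and the constants in the proofs are too large to guide practice.

## 2 Local additive estimation

### 2.1 Preliminaries

We observe $Y_i=r(X_i)+\varepsilon_i$, $i=1,\dots,n$, with $n\ge2$, and assume the following.

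- **(A.1)** The function $r$ is continuous on $[0,1]^d$, and $|r|\le1$.
- **(A.2)** The $X_i$ are independent with an arbitrary common distribution $P$ on $[0,1]^d$. Given the design, the errors are independent and $Ee^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all $t$, with known $\sigma>0$.

In lower bounds and minimax risks the errors are $N(0,\sigma^2)$. Fix an integer $\ell\ge1$, the highest order of smoothness to be exploited in each variable. Constants $c,C$ may depend on $d,\ell,\sigma$ and the parameter $\epsilon$ below, but never on $P$, $r$ or $n$.

Let $\Delta^\ell_{j,u}$ be the $\ell$th difference with step $u$ in coordinate $j$. For nonempty $J\subset\{1,\dots,d\}$, the mixed modulus of smoothness is
$$
\omega_J(r;\mathbf t)=\sup_{0\le u_j\le t_j}\ \sup_y\Big|\prod_{j\in J}\Delta^\ell_{j,u_j}r(y)\Big|,
$$
where all points involved lie in the cube. For $\emptyset\ne I\subset J$ we have the standard inequalities
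$$
\omega_J(r;\mathbf h)\le2^{\ell d}\omega_I(r;\mathbf h),\qquad
\omega_I(r;\mathbf h)\le\omega_I(r;\mathbf t)\prod_{j\in I}\lceil h_j/t_j\rceil^\ell. \tag{2}
$$

A *shape* is a vector $\mathbf h\in\{1,\frac12,\frac14,\dots\}^d$. Put $J(\mathbf h)=\{j:h_j<1\}$ and $\omega(r;\mathbf h)=\omega_{J(\mathbf h)}(r;\mathbf h)$, with the convention $\omega(r;\mathbf 1)=1$. The supremum in (1) is over all shapes, and $[x\pm\mathbf h]=\prod_j[x_j-h_j,x_j+h_j]$. In particular, $\psi_n\ge n^{-1/2}$.

We now define the fits from which the estimator is selected. Fix $\epsilon\in(0,1)$, and set $\eta=\epsilon/(2\ell d+3)$ and $M=\lceil1/(\epsilon\eta)\rceil$. Let $\beta$ be the power of $1/2$ in $(n^{-\eta}/2,n^{-\eta}]$, and let
$$
\mathcal H=\{1,\beta,\dots,\beta^M\}^d.
$$
The size of $\mathcal H$ does not depend on $n$. Let $V_{\mathbf h}$ be the space of piecewise polynomials, of degree less than $\ell$ in each variable, on the regular grid with sides $\mathbf h$.

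For $\mathcal S\subset\mathcal H$, let $v_{\mathcal S}(x)$ be the minimum of $\sum_i u_i^2$ subject to
$$
\sum_i u_ig(X_i)=g(x)\ \text{ for all }g\in\sum_{\mathbf h\in\mathcal S}V_{\mathbf h},
\qquad \sum_i|u_i|\le2(n+1)^\eta. \tag{3}
$$
Put $v_{\mathcal S}(x)=\infty$ if (3) is infeasible. Otherwise the minimizer defines the *local additive fit* $\hat r_{\mathcal S}(x)=\sum_i u_iY_i$. For $\mathcal S=\emptyset$ the weights are zero. This is a convex quadratic program of polynomial size, in the spirit of Sacks and Ylvisaker (1978).

The model of Park and Seifert corresponds to the $d$ shapes having one side $h$ and all other sides $w$. We use all shapes whose box at $x$ contains enough data:
$$
\mathcal S_\nu(x)=\big\{\mathbf h\in\mathcal H:\ \#\{i:X_i\in[x\pm\mathbf h]\}\ge\nu\big\},\qquad \nu>0.
$$
The count $\nu$ is the only smoothing parameter. It is selected in Section 2.6, and the resulting estimator is denoted by $\hat r_{ladd}$.

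### 2.2 Main result

Let $\delta_n(r)=\max_j\omega_{\{j\}}(r;n^{-1/\epsilon}\mathbf 1)$. This term accounts for variation below the finest grid.

**Theorem 1.** *Assume (A.2). For every $P$ and $n$ there is a function $\Gamma_n$, not depending on $r$, with $\int\Gamma_n\,dP\le Cn^\epsilon$, such that*
$$
E\{\hat r_{ladd}(x)-r(x)\}^2\le\Gamma_n(x)\{\psi_n(x,r)+\delta_n(r)\}^2
$$
*for all $x$ and all $r$ satisfying (A.1).*

The proof is given in Sections 2.5 and 2.6. For the matching lower bound, say that $b$ is *as smooth as* $r$ if $\omega_J(b;\mathbf t)\le\omega_J(r;\mathbf t)$ for all nonempty $J$ and all $\mathbf t$.

**Theorem 2.** *Let the errors be Gaussian. For every $P$, $n$, $x$ and every $r$ satisfying (A.1), there is a function $b$ satisfying (A.1), as smooth as $r$, such that for every bounded continuous $g$ and every estimator $\hat T$,*
$$
\max_{f\in\{g,g+b\}}E_f\{\hat T-f(x)\}^2\ge c\,\psi_n(x,r)^2.
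$$

*Proof.* Choose a shape $\mathbf h$ for which the minimum in (1), denoted by $\theta$, is at least $\psi_n/2$. Let $\varphi$ be smooth and supported in $[-1,1]$, with $0\le\varphi\le1=\varphi(0)$. Put
$$
b(y)=c_0\theta\prod_{j\in J(\mathbf h)}\varphi\{(y_j-x_j)/h_j\}.
$$
Then $\omega_I(b;\cdot)=0$ unless $I\subset J(\mathbf h)$, and in that case
$$
\omega_I(b;\mathbf t)\le Cc_0\theta\prod_{j\in I}\min(1,t_j/h_j)^\ell. \tag{4}
$$
By (2), this is at most $\omega_I(r;\mathbf t)$ if $c_0$ is small. Since $\theta\le2^{\ell d}$, we may also arrange $|b|\le1$. The Kullback–Leibler divergence between the two models is $n\int b^2dP/(2\sigma^2)\le c_0^2/(2\sigma^2)$. Le Cam's two-point bound (Tsybakov 2009, Theorem 2.2) gives a risk of at least $c\,b(x)^2$. ∎

Call a nonempty set $\mathcal F$ of functions satisfying (A.1) a *smoothness class* if it has two properties:

- With $r$, it contains every function that satisfies (A.1) and is as smooth as $r$.
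- For some $s>0$, $\sup_{r\in\mathcal F}\omega_{\{j\}}(r;\mathbf t)=O(t_j^s)$ for every $j$.

Write $\psi_n(x,\mathcal F)=\sup_{r\in\mathcal F}\psi_n(x,r)$ and
$$
R_n(x,\mathcal F)=\inf_{\hat T}\sup_{r\in\mathcal F}E\{\hat T-r(x)\}^2.
$$
The estimator in this infimum may depend on $P$ and $\mathcal F$.

**Corollary 1.** *For every $P$ there is a set of $P$-measure one on which, simultaneously for all smoothness classes,*
$$
R_n(x,\mathcal F)=\psi_n(x,\mathcal F)^2\,n^{o(1)}.
$$
*One sequence of estimators, depending only on $d,\ell,\sigma$, attains all these bounds.*

*Proof.* Theorem 2 with $g=0$ gives the lower bound. For the upper bound, let $\epsilon=\epsilon_n\to0$ so slowly that the bound $G_n=C(\epsilon_n)n^{\epsilon_n}$ in Theorem 1 is $n^{o(1)}$. The series $\sum_i i^{-2}\Gamma_{2^i}/G_{2^i}$ has a finite integral. Hence $\Gamma_n(x)\le n^{o(1)}$ along powers of two, for almost every $x$.

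On any smoothness class, $\delta_n\le n^{-1/2}\le\psi_n$ for large $n$. For general $n$, use the first $2^{\lfloor\log_2n\rfloor}$ observations. This increases $\psi_n$ by at most a factor $\sqrt2$. ∎

### 2.3 Behavior for additive regression functions

If $r$ is additive, then $\omega_J(r;\cdot)=0$ for $|J|\ge2$. Only slabs contribute to (1), so $\psi_n$ depends on $P$ only through its univariate marginals. Dependence among covariates may destroy the identifiability of the components. It does not change the pointwise exponent for their sum at almost every point.

The exceptional points are real. Take $d=2$, put mass $1/n$ at $(0,0)$, and divide the rest equally between $(0,1)$ and $(1,0)$. For $r=1-x_1-x_2$ and for $r=0$ we have $\psi_n(0,r)+\delta_n(r)\le Cn^{-1/2}$. The two models have bounded divergence and differ by one at the origin. Thus any estimator needs $\Gamma_n(0)\ge cn$.

Some loss is also unavoidable on sets of large measure.

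**Proposition 1.** *Let $d\ge3$ and let the errors be Gaussian. For infinitely many $n$ there are a design $P$ and a set of $P$-measure at least $1/2$, at each point $x$ of which*
$$
\inf_{\hat T}\sup_r\frac{E\{\hat T-r(x)\}^2}{\{\psi_n(x,r)+\delta_n(r)\}^2}\ge\exp\big(c\sqrt{\log n}\big).
$$
*The supremum is over additive $r$ with $|r|\le1$ and 1-Lipschitz components.*

The proof is in the Appendix. In particular, $n^\epsilon$ in Theorem 1 cannot be replaced by a power of $\log n$ when $d\ge3$.

### 2.4 Behavior for general regression functions

Let $A\subset[0,\ell]^d\setminus\{0\}$ be finite and contain a positive multiple of each unit vector $e_j$. Let $1\le q\le d$. Define $\mathcal F(A,q)$ by (A.1) and
$$
\omega_{\operatorname{supp}\alpha}(r;\mathbf t)\le\mathbf t^\alpha\quad(\alpha\in A),
\qquad \omega_J(r;\cdot)=0\quad(|J|>q).
$$
For integer $\alpha$ the first condition follows, up to a constant, from a bound on $\partial^\alpha r$. The second holds if $r$ has interactions of order at most $q$. Put
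$$
\kappa=\max_{1\le|J|\le q}\ \max\Big\{\sum_{j\in J}y_j:\ y\in[0,\infty)^J,\
\alpha\cdot y\le1\text{ for all }\alpha\in A\text{ supported in }J\Big\}. \tag{5}
$$

**Corollary 2.** *For every $P$ and $P$-almost every $x$,*
$$
R_n(x,\mathcal F(A,q))\le n^{-2/(2+\kappa)+o(1)}.
$$
*Equality holds almost everywhere if $P$ has a Lebesgue density.*

*Proof.* For $1\le|J(\mathbf h)|\le q$, let $a(\mathbf h)$ be the minimum of $\mathbf h^\alpha$ over $\alpha\in A$ supported in $J(\mathbf h)$. By (2), and by (4) applied to a bump at the center of the cube, $\sup_{r\in\mathcal F(A,q)}\omega(r;\mathbf h)\asymp a(\mathbf h)$.

Write $|\mathbf h|=\prod_jh_j$. Taking $y_j=\log h_j/\log a(\mathbf h)$ in (5) shows that $|\mathbf h|\ge a(\mathbf h)^\kappa$. Summing over grid cells gives $\int P[x\pm\mathbf h]^{-1}dP(x)\le|\mathbf h|^{-1}$. Since $\sum_{\mathbf h}|\mathbf h|^\gamma<\infty$ for each $\gamma>0$, almost every $x$ satisfies
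$$
P[x\pm\mathbf h]\ge c(x,\gamma)|\mathbf h|^{1+\gamma}\quad\text{for all shapes}.
$$
Therefore $\psi_n(x,\mathcal F(A,q))\le n^{-1/(2+\kappa)+o(1)}$.

Similarly, $\int P[x\pm\mathbf h]\,dx\le2^d|\mathbf h|$ gives $P[x\pm\mathbf h]\le C(x,\gamma)|\mathbf h|^{1-\gamma}$ for Lebesgue-almost every $x$. Take a maximizer $(J,y)$ in (5) and a shape with $J(\mathbf h)=J$ and $h_j\asymp n^{-y_j/(2+\kappa)}$. This gives the reverse bound on $\psi_n$. Now apply Corollary 1. ∎

For $\ell=2$ and $d\ge2$ we obtain the following rates, up to $n^{o(1)}$.

| Class | $A$ | $q$ | Rate |
|---|---|---|---|
| twice differentiable | $2e_j$ | $d$ | $n^{-4/(4+d)}$ |
| additive | $2e_j$ | $1$ | $n^{-4/5}$ |
| locally additive | $2e_j,\ 2e_j+2e_k\ (j\ne k)$ | $d$ | $n^{-8/(8+d)}$ |
| dominating mixed smoothness | $\{0,2\}^d\setminus\{0\}$ | $d$ | $n^{-4/5}$ |

The rate $n^{-8/(9+d)}$ of Park and Seifert cannot hold uniformly over the first class, by Stone's bound. The third class controls exactly the derivatives in their bias expansion, and its optimal rate is slightly faster.

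Formula (1) also treats singular designs. Let $P$ be uniform on the intersection of the cube with an $m$-dimensional affine subspace through its interior, and suppose that any $m$ coordinates parametrize this subspace. At interior points of the support, $P[x\pm\mathbf h]$ has the order of the product of the $m$ smallest $h_j$. The same proof then replaces the objective in (5) by the sum of the $m$ largest $y_j$, with $y_j=0$ outside $J$. For the third class and $m\ge2$, the minimax rate is $n^{-8/(8+m)+o(1)}$.

### 2.5 Bias and variance of the local additive fit

**Proposition 2.** *Under (A.1), whenever (3) is feasible, the conditional bias of $\hat r_{\mathcal S}(x)$ is at most*
$$
b_{\mathcal S}=Cn^\eta\Big\{n^{\eta\ell d}\max_{\mathbf h\in\mathcal H\setminus\mathcal S}\omega(r;\mathbf h)+\delta_n(r)\Big\}
$$
*in absolute value. An empty maximum is zero.*

*Proof.* Let $I_a$ denote univariate piecewise polynomial interpolation at $\ell$ equally spaced interior nodes of each grid interval of length $\beta^a$. These operators are uniformly bounded in supremum norm. By Whitney's inequality, the best uniform approximation on an interval by polynomials of degree less than $\ell$ is bounded by $C$ times the $\ell$th modulus on that interval (DeVore and Lorentz 1993). Thus $\|g-I_ag\|_\infty\le C\omega_{\{1\}}(g;\beta^a)$.

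Put $D_0=I_0$ and $D_a=I_a-I_{a-1}$. By (2), $\|D_ag\|_\infty\le C\beta^{-\ell}\omega_{\{1\}}(g;\beta^a)$ for $a\ge1$. For $\mathbf h=(\beta^{a_1},\dots,\beta^{a_d})$, let
$$
r_{\mathbf h}=(D_{a_1}\otimes\dots\otimes D_{a_d})r\in V_{\mathbf h}.
$$
Operators in different variables commute. Applying the univariate bound in one variable at a time gives $\|r_{\mathbf h}\|_\infty\le C\beta^{-\ell d}\omega(r;\mathbf h)$. Also $\sum_{\mathbf h\in\mathcal H}r_{\mathbf h}=I_M^{\otimes d}r$, which is within $C\delta_n(r)$ of $r$. The weights reproduce $r_{\mathbf h}$ for $\mathbf h\in\mathcal S$, and their absolute sum is at most $Cn^\eta$. ∎

The next result is the key step. Several components can be reproduced together almost as cheaply as the most expensive one alone.

**Proposition 3.** *Let $\mathcal C_1,\dots,\mathcal C_k$ be partitions of a set of $N$ points, and let $C_j(x)$ be the cell of $\mathcal C_j$ containing $x$. Let $V_j$ be a space of functions whose restriction to each cell of $\mathcal C_j$ has dimension at most $p$. For every $\eta\in(0,1)$ there are vectors $W_x\in\mathbb R^N$ such that*
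$$
\langle W_x,g\rangle=g(x)\quad(g\in V_1+\dots+V_k),\qquad \|W_x\|_1\le N^\eta,
$$
*and, for all nonnegative numbers $\pi_j(B)$, $B\in\mathcal C_j$,*
$$
\sum_x\|W_x\|_2^2\,\min_j\pi_j(C_j(x))\le C(k,p,\eta)\,N^\eta\sum_j\sum_{B\in\mathcal C_j}\pi_j(B). \tag{6}
$$

The proof is in the Appendix. It yields the variance bound.

**Proposition 4.** *Let*
$$
Z(x)=\max_{\emptyset\ne\mathcal S\subset\mathcal H}\ \min\{1,v_{\mathcal S}(x)\}\ \min_{\mathbf h\in\mathcal S}nP[x\pm\mathbf h].
$$
*Then $\int EZ(x)\,dP(x)\le Cn^\eta$.*

*Proof.* It suffices to treat one $\mathcal S$. Add an independent $X_0\sim P$. Apply Proposition 3 to the indices $0,\dots,n$, the grids with $\mathbf h\in\mathcal S$, and $p=\ell^d$.

For a grid cell $B$, take $\pi_{\mathbf h}(B)=nP(\bigcup_{x\in B}[x\pm\mathbf h])$. The enlarged cells have bounded overlap, so the right side of (6) is at most $Cn^{1+\eta}$.

If $\|W_i\|_2\le1/2$, delete the $i$th entry of $W_i$ and divide by $1-W_i(i)$. The result satisfies (3) at $X_i$ for the other $n$ points. Hence, in all cases, the leave-one-out value satisfies $\min\{1,v_{\mathcal S}(X_i)\}\le4\|W_i\|_2^2$. Insert this in (6) and use exchangeability. ∎

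### 2.6 Data-adaptive parameter selection

At a fixed $x$, the sets $\mathcal S_\nu(x)$ form a chain with at most $|\mathcal H|+1$ members, including the empty set. We select among its feasible members by a rule of the type introduced by Goldenshluger and Lepski (2011). Put $e_{\mathcal S}=2\sigma(v_{\mathcal S}\log n)^{1/2}$ and
$$
A_{\mathcal S}=\max_{\mathcal S'\supset\mathcal S}\big(|\hat r_{\mathcal S'}-\hat r_{\mathcal S}|-e_{\mathcal S'}-e_{\mathcal S}\big)_+.
$$
Let $\hat{\mathcal S}$ minimize $A_{\mathcal S}+e_{\mathcal S}$. The estimator $\hat r_{ladd}(x)$ is $\hat r_{\hat{\mathcal S}}(x)$ truncated to $[-1,1]$.

*Proof of Theorem 1.* Condition on the design. With probability at least $1-Cn^{-2}$, the stochastic error of each fit in the chain is at most $e_{\mathcal S}$. Since $b_{\mathcal S}$ decreases as $\mathcal S$ grows, we then have $A_{\mathcal S}\le2b_{\mathcal S}$. Whichever of $\mathcal S$ and $\hat{\mathcal S}$ is larger, the definition of $\hat{\mathcal S}$ gives
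$$
|\hat r_{\hat{\mathcal S}}-\hat r_{\mathcal S}|\le2A_{\mathcal S}+2e_{\mathcal S}.
$$
The error is therefore at most $5b_{\mathcal S}+3e_{\mathcal S}$. After truncation it is always at most 2. Thus, for every member of the chain, feasible or not, the conditional mean squared error is at most
$$
C\big[b_{\mathcal S}^2+\min\{1,v_{\mathcal S}\}\log n+n^{-2}\big]. \tag{7}
$$

Write $\psi=\psi_n(x,r)$ and take $\mathcal S=\mathcal S_\nu(x)$ with $\nu=\psi^{-2}/2$. By Chebyshev's inequality for binomial counts, the following hold for all $\mathbf h\in\mathcal H$, except with probability $C\psi^2$:
$$
nP[x\pm\mathbf h]\ge\psi^{-2}\ \Rightarrow\ \mathbf h\in\mathcal S,
\qquad
\mathbf h\in\mathcal S\ \Rightarrow\ nP[x\pm\mathbf h]\ge\psi^{-2}/4.
$$
The exceptional event contributes at most $C\psi^2$ to the risk.

By the first implication and (1), every omitted shape has $\omega(r;\mathbf h)\le\psi$. Hence $b_{\mathcal S}^2\le Cn^\epsilon(\psi+\delta_n)^2$. By the second, $\min\{1,v_{\mathcal S}\}\le4Z(x)\psi^2$. Now (7) proves the risk bound with
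$$
\Gamma_n(x)=C\{n^\epsilon+EZ(x)\log n\}.
$$
Proposition 4 bounds the integral of $\Gamma_n$. ∎

## Appendix

### Proof of Proposition 3

Here constants depend only on $k,p,\eta$. For bounded $N$, take $W_x$ to be the unit vector at $x$. We may therefore assume that $N$ is large.

Let $\Omega$ be any nonempty subset of the points. We shall construct, for at least half of the $x\in\Omega$, reproducing weights supported on $\Omega$ with
$$
\|W_x\|_1\le K,\qquad
\|W_x\|_2^2\le\frac{KN^{\eta/2}}{\min_j|C_j(x)\cap\Omega|},\qquad
K=\exp\{C(\log\log N)^{k-1}\}. \tag{8}
$$
These points contribute at most $KN^{\eta/2}\sum_j\sum_B\pi_j(B)$ to the left side of (6). Remove them and repeat, at most $1+\log_2N$ times. Since $K=N^{o(1)}$, this proves the proposition.

From now on all partitions and functions are restricted to $\Omega$. The letters $R,S,T$ denote subsets of $[k]=\{1,\dots,k\}$. We first choose neighborhoods in which averaging mixes quickly. We then expand the weighted least squares projection over subsets of components, and finally choose its weights.

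#### Step 1: neighborhoods

A *system* is a family of partitions $\mathcal U_S$, $\emptyset\ne S\subset[k]$, such that $\mathcal U_j=\mathcal U_{\{j\}}$ refines $\mathcal C_j$, and $\mathcal U_R$ refines $\mathcal U_S$ whenever $R\subset S$. Write $U_S(x)$ for the cell containing $x$. Put $\gamma=\eta2^{-k-3}$. In the manner of expander decompositions of graphs, choose a system maximizing
$$
\sum_{x\in\Omega}\Big\{\sum_j\log|U_j(x)|-\gamma\sum_{|S|\ge2}\log|U_S(x)|\Big\}. \tag{9}
$$
Compare it with the system having $\mathcal U_j=\mathcal C_j$ and all other partitions trivial. This gives
$$
\sum_x\sum_j\log\frac{|C_j(x)|}{|U_j(x)|}\le\gamma2^k|\Omega|\log N.
$$
By Markov's inequality, at least three quarters of the points satisfy
$$
|U_j(x)|\ge N^{-\eta/2}|C_j(x)|\quad\text{for all }j. \tag{10}
$$

Let $E_S$ be the matrix that averages over the cells of $\mathcal U_S$. An *$S$-word* is a product $E_{R_1}\cdots E_{R_m}$, of any length, with $\bigcup_iR_i=S$. It is doubly stochastic and block diagonal with respect to $\mathcal U_S$. For a block diagonal matrix $A$, let $A_B$ be its block on the cell $B$. For even $L$, let $\|A\|_{(L)}=\{\operatorname{tr}(A^\top A)^{L/2}\}^{1/L}$ be the Schatten norm.

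**Lemma 1.** *There is an even $L$, $4\le L\le C\log\log N$, such that $\|W_B\|_{(L)}\le C$ for every $S$-word $W$ and every $B\in\mathcal U_S$.*

*Proof.* Norms of functions on $B$ refer to the uniform probability $\mu$ on $B$.

*Two factors.* Let $S=R\cup R'$ with $|S|\ge2$. Let $F,F'\subset B$ be unions of cells of $\mathcal U_R$ and $\mathcal U_{R'}$, respectively, with $A=F\cap F'\ne\emptyset$. Splitting all $\mathcal U_T$, $T\subset S$, along $A$ produces another system. It decreases $\sum_x\log|U_T(x)|$ by
$$
z_T=\sum_{U\in\mathcal U_T}\Big\{a\log\frac ua+(u-a)\log\frac u{u-a}\Big\}\ge0,
\qquad u=|U|,\quad a=|A\cap U|.
$$
Maximality of (9) gives $\gamma z_S\le\sum_{j\in S}z_j$. Clearly $z_S\ge|A|\log(|B|/|A|)$.

The second term in braces is at most $a$. So concavity gives $z_j\le|A|\log(e|F|/|A|)$ for $j\in R$, and likewise with $F'$ for $j\in R'$. Consequently,
$$
\mu(F\cap F')^{p_0}\le e^2\mu(F)\mu(F'),\qquad p_0=2-\gamma/k.
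$$

Fix $p_1\in(p_0,2)$. For $f\ge0$, Markov's inequality gives $\int_0^\infty\mu(f>t)^{1/p_0}dt\le C\|f\|_{p_1}$. Integration over level sets therefore yields $\int fg\,d\mu\le C\|f\|_{p_1}\|g\|_{p_1}$ whenever $f=E_Rf$ and $g=E_{R'}g$. With $q_0>2$ conjugate to $p_1$, duality gives
$$
\|E_{R'}E_Rf\|_{q_0}\le C\|f\|_2. \tag{11}
$$

*General words.* We show by induction on the length that an $S$-word satisfies
$$
(E_S|Wf|^q)^{1/q}\le C(E_Sf^2)^{1/2} \tag{12}
$$
for some $q>2$. For one factor, take $q=q_0$. Multiplication on the left by $E_R$ with $R\subset S$ preserves (12) with the same constants.

Suppose that $R\not\subset S$. Put $G=(E_Sf^2)^{1/2}$ and $\theta=2/q$, and write $|Wf|=u^\theta G^{1-\theta}$, with $u=0$ where $G=0$. By (12), $E_Su^2\le CG^2$. On a cell of $\mathcal U_{R\cup S}$ we thus have $\|u\|_2\le C\|f\|_2$, and (11) gives $\|E_RG\|_{q_0}\le C\|f\|_2$. Hölder's inequality gives $|E_RWf|\le(E_Ru)^\theta(E_RG)^{1-\theta}$, and hence
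$$
\|E_RWf\|_{q'}\le C\|f\|_2,\qquad \frac1{q'}=\frac\theta2+\frac{1-\theta}{q_0}<\frac12.
$$
This case occurs at most $k-1$ times. So $q$ and $C$ can be chosen uniformly over all words.

*Iteration.* We use the usual iteration of a hypercontractive bound. The matrix $M=W^\top W$ is stochastic and satisfies $\|Mf\|_q\le C\|f\|_2$. For $a\ge1$, the inequality $|Mf|^a\le M|f|^a$ gives $\|Mf\|_{qa}\le C^{1/a}\|f\|_{2a}$.

Taking $a=1,q/2,(q/2)^2,\dots$ yields $\|M^tf\|_{2(q/2)^t}\le C'\|f\|_2$, with $C'$ independent of $t$. Choose the least $t\ge1$ with $2(q/2)^t\ge\log N$. Then $\|M^tf\|_\infty\le eC'\|f\|_2$. Each row of $M_B^t$ therefore has squared Euclidean norm at most $(eC')^2/|B|$. Hence $\operatorname{tr}M_B^{2t}\le(eC')^2$, and $L=4t$ works. ∎

Call a matrix *$(S,a)$-dominated* if its entrywise absolute value is at most $a$ times a convex combination of $S$-words. The product of an $(R,a)$-dominated and an $(S,a')$-dominated matrix is $(R\cup S,aa')$-dominated. Since $\|A\|_{(L)}^L$ is a polynomial in the entries with nonnegative coefficients, Lemma 1 implies
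$$
\|A_B\|_{(L)}\le Ca\quad\text{if $A$ is $(S,a)$-dominated and }B\in\mathcal U_S. \tag{13}
$$

#### Step 2: expansion of the projection

Let $D$ be a diagonal matrix with entries $D_x\in[0,1]$. Let $H_j$ be spanned by the vectors $D(g1_U)$ with $g\in V_j$ and $U\in\mathcal U_j$. Let $\Pi_S$ be the orthogonal projection onto $H_S=\sum_{j\in S}H_j$, with $\Pi_\emptyset=0$. As in Hoeffding's decomposition, define
$$
\Delta_S=\sum_{R\subset S}(-1)^{|S\setminus R|}\Pi_R,\qquad\text{so that}\qquad\Pi_S=\sum_{R\subset S}\Delta_R.
$$
These matrices are symmetric and block diagonal with respect to $\mathcal U_S$. Put
$$
\rho_S(x)=|U_S(x)|\,(\Delta_S^L)(x,x)\ge0.
$$
Set $\tau_1=2^{k+5}p$ and $\tau_{i+1}=(C_0\tau_i^{C_0})^L$, with $C_0$ sufficiently large. Then $\log\tau_k\le C(\log\log N)^{k-1}$. Say that $D$ is *flat to level $i$* if $\rho_S(x)\le\tau_{|S|}$ for all $x$ and all $S$ with $1\le|S|\le i$.

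**Lemma 2.** *Let $|S|=i\ge1$.*

*(a) If $D$ is flat to level $i-1$, then $\sum_x\rho_S(x)\le2^{-k-5}\tau_i|\Omega|$.*

*(b) If $D$ is flat to level $i$, then $\Delta_S$ is $(S,2\tau_i)$-dominated.*

*Proof.* The matrix $\Delta_S^L$ is positive semidefinite. Under flatness to level $i$ it is therefore bounded entrywise, in absolute value, by $\tau_iE_S$. For $i=1$, $\Delta_S$ is a projection of rank at most $p$ on each cell, and both claims follow.

Let $i\ge2$ and $\tau=\tau_{i-1}$. By induction, $\Delta_R$ is $(R,2\tau)$-dominated for all nonempty $R\subsetneq S$.

*Connected parts.* Let $A$ be a noncommutative polynomial in the $\Pi_R$, $R\subsetneq S$. For $T\subset S$, let $A^{[T]}$ result from substituting $\Pi_{R\cap T}$ for every $\Pi_R$. When $A$ is expanded in the $\Delta_R$, this substitution keeps exactly the monomials whose indices all lie in $T$. Thus
$$
A^c=\sum_{T\subset S}(-1)^{|S\setminus T|}A^{[T]}
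$$
consists of the monomials whose indices have union $S$. It is $(S,C_A\tau^{\deg A})$-dominated, where $C_A$ depends only on the formal polynomial. This device is borrowed from the cluster expansions of many-body spectral theory (Reed and Simon 1978).

Put
$$
\tilde\Pi=\sum_{R\subsetneq S}\Delta_R,\qquad Q_j=\Pi_{S\setminus\{j\}},\qquad G=\sum_{j\in S}Q_j.
$$
For $T\subsetneq S$ we have $\tilde\Pi^{[T]}=\Pi_T$, and $G^{[T]}$ has range in $H_T$. Hence
$$
Z=\tilde\Pi-\tilde\Pi^2\qquad\text{and}\qquad Y=(I-\tilde\Pi)G
$$
equal their connected parts. Both are $(S,C\tau^2)$-dominated.

*Small eigenvalues.* The range of $G$ is $H_S$. Let $J$ be its spectral projection for the interval $(0,1/2]$. We claim that
$$
\|J_B\|_{(L)}\le C\tau^C\qquad(B\in\mathcal U_S). \tag{14}
$$
Put $Q_{jl}=\Pi_{S\setminus\{j,l\}}$. Define a symmetric block matrix $\Lambda$, acting on tuples $f=(f_j)_{j\in S}$, by
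$$
\Lambda_{jj}=I+\sum_{l\ne j}Q_{jl},\qquad\Lambda_{jl}=Q_jQ_l-Q_{jl}\quad(j\ne l).
$$
Its quadratic form, in Euclidean norms, is
$$
\Big\|\sum_jQ_jf_j\Big\|^2+\sum_{j<l}\|Q_{jl}(f_j-f_l)\|^2+\sum_j\|(I-Q_j)f_j\|^2. \tag{15}
$$
The same formula holds after each substitution, so $0\preceq\Lambda^{[T]}\preceq3kI$.

If $Gg=\lambda g$, then $f=(Q_jg)_j$ satisfies $\Lambda f=\lambda f$. The map $g\mapsto f$ is injective on $H_S$. It therefore suffices to count the small eigenvalues of $\Lambda$.

Let $T\subsetneq S$ and choose $j_0\in S\setminus T$. After substitution, $Q_{j_0}=\Pi_T$ and $Q_{j_0j}=Q_j$. Write $u_j=Q_jf_j$. The first two terms of (15) are at least
$$
\Big\|u_{j_0}+\sum_{j\ne j_0}u_j\Big\|^2+\sum_{j\ne j_0}\|Q_ju_{j_0}-u_j\|^2\ge\sum_j\|u_j\|^2,
$$
because the cross terms $\langle u_{j_0},u_j\rangle$ cancel. Hence $\Lambda^{[T]}\succeq I$.

Choose an integer $m=m(k)$ such that
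$$
2^k(1-1/(3k))^m\le a:=\tfrac12(1-1/(6k))^m,
$$
and let $A=(I-\Lambda/(3k))^m$. Taking connected parts block by block, we get $\|A^c-A\|\le a$ in operator norm. On the span of the eigenvectors of $\Lambda$ with eigenvalues at most $1/2$, we have $\|Af\|\ge2a\|f\|$, and so $\|A^cf\|\ge a\|f\|$.

Thus $A^c_B$ has at least $\operatorname{rank}J_B$ singular values not smaller than $a$. Its at most $k^2$ blocks are $(S,C\tau^{2m})$-dominated, so (13) proves (14).

*Proof of (a).* Let $G^-$ invert $G$ on its spectral subspace for $(1/2,\infty)$ and vanish on the orthogonal complement. Then $\|G^-\|\le2$ and $\Pi_S=J+GG^-$. Therefore
$$
\Delta_S=(I-\tilde\Pi)\Pi_S=(I-\tilde\Pi)J+YG^-.
$$
The matrix $\tilde\Pi$ is a signed sum of fewer than $2^k$ projections. By (13) and (14), $\operatorname{tr}(\Delta_S^L)_B\le(C\tau^C)^L\le2^{-k-5}\tau_i$. Multiply by $|B|$ and sum over the cells.

*Proof of (b).* We have $\Delta_S\tilde\Pi=Z$ and $\Delta_S^2=\Delta_S(I-\tilde\Pi)$. Telescoping the powers of $\Delta_S$ gives
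$$
\Delta_S=\Delta_S^L+\sum_{j=0}^{L-2}Z(I-\tilde\Pi)^j.
$$
The first term is $(S,\tau_i)$-dominated by flatness. The sum is $(S,(C\tau)^L)$-dominated, and $(C\tau)^L\le\tau_i$. ∎

#### Step 3: weights

We obtain flatness from a fixed-point equation, as is done for leverage in bounded-influence regression (Krasker and Welsch 1982).

**Lemma 3.** *There is a $D$, flat to level $k$, with $D_x=1$ for at least three quarters of the points.*

*Proof.* We first show that points of much smaller weight can be deleted with little effect. Let $D$ be positive, and let $\Omega'\subset\Omega$ satisfy $D_y\le\zeta D_x$ for all $x\in\Omega'$ and $y\notin\Omega'$. Let $\chi$ denote multiplication by $1_{\Omega'}$, and let primes on operators refer to the weights $\chi D$.

Consider the unweighted space underlying $H_S$. Every restriction to $\Omega'$ of an element of this space has an extension in the space whose norm is at most $C_*$ times that of the restriction. Here $C_*$ may depend on the spaces, but it does not depend on $D$. It can be taken uniform over the finitely many $S$ and $\Omega'$. Hence $\|(I-\Pi_S)\Pi_S'\|\le C_*\zeta$.

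Since $\chi\Pi_S=\Pi_S'\Pi_S$, we get $\|\chi\Pi_S-\Pi_S'\|\le C_*\zeta$. Using $\Delta_S'=\Delta_S'\chi$ repeatedly, we obtain $\chi\Delta_S^L-(\Delta_S')^L\to0$ as $\zeta\to0$, uniformly in $D$. Fix $\zeta\in(0,1)$ so small that, in this situation,
$$
|\rho_S(x;D)-\rho_S(x;\chi D)|\le1\qquad\text{for all }S\text{ and all }x\in\Omega'. \tag{16}
$$

For $t=(t_i(x))\in[0,1]^{[k]\times\Omega}$, put
$$
\theta(x)=\max_i(k+1-i)t_i(x),\qquad D_x=\zeta^{(N+1)\theta(x)}.
$$
Let $\phi:[0,\infty)\to[0,1]$ be continuous, zero on $[0,1/4]$ and one on $[1/2,\infty)$. The projections depend continuously on positive weights. By Brouwer's theorem there is a $t$ with
$$
t_i(x)=\phi\Big(\max_{|S|=i}\rho_S(x;D)/\tau_i\Big)\qquad\text{for all }i,x.
$$

The function $\theta$ takes at most $N$ values. For each $i=1,\dots,k+1$ we can therefore choose $c_i\in[k+1-i,k+2-i)$ such that no value lies in $(c_i,c_i+1/(N+1))$. Put $\Omega_i=\{\theta\le c_i\}$ and $D^{(i)}=1_{\Omega_i}D$. Then (16) applies to $\Omega_i$.

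On $\Omega_i$ we have $t_j<1$ for all $j<i$. Hence $\rho_S(x;D^{(i)})\le\tau_j/2+1\le\tau_j$ for $|S|=j<i$. Outside $\Omega_i$ these quantities vanish. So $D^{(i)}$ is flat to level $i-1$.

Suppose that $i$ is the first index with $t_i(x)>0$. Then $x\in\Omega_i$, and $\rho_S(x;D^{(i)})>\tau_i/4-1\ge\tau_i/8$ for some $S$ with $|S|=i$. By Lemma 2(a), each $S$ accounts for at most $2^{-k-2}|\Omega|$ such points. Thus $t(x)=0$ for at least three quarters of the points, and $D^{(k+1)}$ has the required properties. ∎

#### Step 4: conclusion

Take $D$ from Lemma 3 and put $\Pi=\Pi_{[k]}$. By Lemma 2(b), $|\Pi|$ is bounded entrywise by $K=2^{k+1}\tau_k$ times a convex combination of words.

At least half of the points satisfy both $D_x=1$ and (10). For these points put $W_x(y)=\Pi(x,y)D_y$. If $g\in\sum_jV_j$, then $Dg\in H_{[k]}$, so
$$
\langle W_x,g\rangle=(\Pi Dg)(x)=g(x).
$$
Words are doubly stochastic, which gives $\|W_x\|_1\le K$. A word beginning with $E_R$ has $(x,x)$ entry at most $1/|U_R(x)|$. Therefore
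$$
\|W_x\|_2^2\le\Pi(x,x)\le K/\min_j|U_j(x)|.
$$
Together with (10), this proves (8). ∎

### Proof of Proposition 1

Let $m$ be large, $g=\lfloor\frac12\sqrt{\log m}\rfloor$ and $D=2^g$. We first construct a hypergraph of large girth by Erdős's deletion argument. Take three sets of $m$ vertices. Include each triple having one vertex in each set independently with probability $4D/m^2$.

The number of triples is binomial with mean $4mD$. The expected number of cycles with $i$ edges is at most $(12D)^i$, and these bounds sum to $o(m)$ over $2\le i\le2g+2$. After deleting edges, we obtain exactly $N=mD$ edges and no such cycle.

Fix an edge $e$, and let $t(v)$ be the distance of the vertex $v$ from $e$. Put $\phi(v)=\frac13(-\frac12)^{t(v)}$ if $t(v)\le g$, and $\phi(v)=0$ otherwise. Any other edge at distance $t\le g$ from $e$ has one vertex at distance $t$ and two at distance $t+1$, because there is no short cycle. Hence the sum of $\phi$ is 1 on $e$, and at most $1/D$ in absolute value on every other edge.

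Assign a design point to each edge as follows. Its second and third coordinates are the labels of its second and third vertices, divided by $m$. For the first coordinate, list the edges grouped by first vertex, with spacing $1/(2N)$ and an additional gap $1/(2m)$ between groups. All other coordinates are zero. Let $P$ be uniform on these $N$ points.

On the design, let $b_2$ and $b_3$ be the values of $\phi$ at the second and third vertices. Define $b_1$ so that $b_1+b_2+b_3$ is the indicator of the point $x_e$. Then $b_1$ is within $1/D$ of the value of $\phi$ at the first vertex. The spacing shows that each $b_j$ extends to a function with Lipschitz constant at most $4m$, bounded by one.

Thus $b=(b_1+b_2+b_3)/(4m)$ is admissible. It equals $1/(4m)$ at $x_e$ and vanishes at all other design points. For $n=Nm^2=Dm^3$ we have $n\int b^2dP=1/16$. The two-point bound for $0$ and $b$ gives a risk at $x_e$ of at least
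$$
cm^{-2}=cD^{2/3}n^{-2/3}.
$$

Finally, choose a dyadic $h\asymp n^{-1/3}$. In each coordinate, the grid intervals of length $h$ and marginal mass less than $h/(2d)$ have total mass at most $1/(2d)$. So on a set of mass at least $1/2$, all $d$ slabs of half-width $h$ around $x$ have mass at least $h/(2d)$. There, $\psi_n(x,r)+\delta_n(r)\le Cn^{-1/3}$ for every admissible $r$. The ratio in the proposition is therefore at least $cD^{2/3}\ge\exp(c'\sqrt{\log n})$. ∎
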